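\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{define}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sz}{sz}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Randomized Matrix Weighted Consensus from Random Initial States:
Sharp Rates for Generic and Algebraic Projection Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized matrix weighted consensus from independent, identically
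distributed initial states. The networks have bounded degree, reach consensus,
and take their weights from a fixed finite set. We ask how large the relative
mean-square error can be after $t$ time slots per agent, over networks of all
sizes. For the projection weights $\bI_d-gg^\top$ with $q\ge d+1$ directions
$g$ in $\R^d$, $d\ge2$, the answer is $\Theta((\log t)^{-1/(m+1)})$ for almost
every choice of the directions, where $m=(d-1)(q-d-1)$. For directions in
general position, the answer is $\Theta(1/\log t)$ if and only if their
cross-ratios are algebraic. With $q\ge3$ generic directions in the plane, the
worst network thus needs $\exp(\Theta(\epsilon^{-2(q-2)}))$ slots per agent to
reach relative root-mean-square error $\epsilon$, while scalar weights need a
number polynomial in $1/\epsilon$. The upper bound extends to all positive
semidefinite weights whose null spaces satisfy a Diophantine condition. It also
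applies to bearing-based localization with such weights and centered
independent initial errors.
\end{abstract}

\section{Introduction}

Consensus algorithms let a network of agents compute an average through local
exchanges. When the states are vectors, a link may act on only some directions
of the state space. Matrix weighted consensus \cite{THM} models this by a
positive semidefinite weight on each link. The projections $\bI_d-gg^\top$ used
in bearing-based localization \cite{ZZ} are the standard example. Since the
weights may be singular, a well connected graph need not give a large spectral
gap \cite{Hansen}.

Le-Phan, Trinh and Nguyen \cite{LTN} extended the randomized gossip algorithm of
\cite{Boyd} to matrix weights. They characterized the networks that reach the
average and bounded the $\epsilon$-consensus time in terms of the largest
eigenvalue below one of $\E[W(k)^\top W(k)]$, where $W(k)$ is the random update
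matrix. This bound covers the worst initial state, and the resulting time per
agent can grow without limit with the number $n$ of agents. For scalar weights,
much more is true when the initial states are random. Elboim, Peres and Peretz
\cite{EPP} showed that bounded i.i.d.\ opinions agree to within $\epsilon$ in
expected time $O(\epsilon^{-4}\log^2 n)$ on every connected graph with unit-rate
edge clocks; see also \cite{Zuo}. We ask how far random initial states can
improve the bound of \cite{LTN}.

The question turns on the proportion of Laplacian eigenvalues in a short
interval $(0,\lambda]$. This quantity has been studied in the theory of
$L^2$-invariants. For sparse matrices with bounded integer entries, L\"uck
\cite{Luck} bounded it by $O(1/\log(1/\lambda))$. The bound was extended to
algebraic entries in \cite{DLMSY} and shown to be essentially sharp for group
rings in \cite{Grabowski}. For arbitrary complex coefficients, Jaikin-Zapirain
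\cite{JZ} proved the corresponding qualitative approximation theorem. Generic
weights are transcendental, and we know of no earlier determination of the rate
in that case.

This paper makes three contributions. First, we prove the upper bound
$O((\log t)^{-1/(m+1)})$ on the error after $nt$ slots, uniformly over networks
of bounded degree. It holds when the null spaces of the weights are algebraic
over $m$ parameters that satisfy a Diophantine condition, as almost all
parameters do. The case $m=0$ rests on the known argument of \cite{Luck,DLMSY},
and the contribution is the case $m\ge1$. Second, for projection weights with
at least $d+1$ directions in general position, we construct networks whose
error is $\Omega((\log t)^{-1/(m+1)})$, where $m$ is the transcendence degree of
the cross-ratios. The two bounds match for algebraic and for almost all
directions, and a single transcendental cross-ratio makes L\"uck's logarithmic
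bound fail. Third, we carry the upper bound over to network localization.

Several ideas in the proofs have precedents. The upper bound uses algebraic
approximation together with multiplicities, in the spirit of \cite{LR}, and it
forces irreducibility by a congruence, as in \cite{DS}. The lower bound encodes
linear equations in a network, as in \cite{KZ}. Its main step performs many
copies of one multiplication at a low cost per copy. This step was suggested by
matrix factorizations through Clifford algebras \cite{HUB} and by amortized
branching programs \cite{Potechin}.

Section~\ref{sec:prel} sets up the problem. Sections~\ref{sec:upper}
and~\ref{sec:lower} give the upper and lower bounds, and
Section~\ref{sec:loc} treats localization. Examples and conclusions follow in
Sections~\ref{sec:ex} and~\ref{sec:concl}. The longer proofs are in the
appendices.

\section{Preliminaries and problem formulation}\label{sec:prel}

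\subsection{Randomized matrix weighted consensus}

Fix a finite set $\mathcal A$ of nonzero symmetric positive semidefinite
$d\times d$ matrices and a degree bound $\Delta$. As in \cite{LTN}, fix a step
size $\alpha$ with $0<\alpha\bar a<1$, where
$\bar a=\max_{A\in\mathcal A}\|A\|$. The letters $c$ and $C$ denote positive
constants that may change from line to line. They may depend on these fixed
data and on the arithmetic data attached to $\mathcal A$ below, but not on the
network or the time. Logarithms are natural.

A network $\mathcal G$ consists of a loopless digraph $(V,E)$ with
$V=\{1,\dots,n\}$, $n\ge2$, and a weight $A_{ij}\in\mathcal A$ for each arc
$(i,j)\in E$. Agent $i$ holds a state $x_i\in\R^d$. In each time slot, a
uniformly random agent $i$ selects a uniformly random out-neighbor $j$, and the
pair performs the update
\begin{equation}\label{eq:update}
\begin{aligned}
x_i(k+1)&=x_i(k)-\alpha A_{ij}\big(x_i(k)-x_j(k)\big),\\
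x_j(k+1)&=x_j(k)-\alpha A_{ij}\big(x_j(k)-x_i(k)\big).
\end{aligned}
\end{equation}
All other states stay fixed. The choices in different slots are independent of
each other and of the initial states.

Let $e_i$ denote the standard basis vectors, and put
\[
\bL_{ij}=(e_i-e_j)(e_i-e_j)^\top\otimes A_{ij},\qquad
\bL=\sum_{(i,j)\in E}\bL_{ij}.
\]
The stacked state obeys $\bx(k+1)=W(k)\bx(k)$, where $W(k)=\bI-\alpha\bL_{ij}$
for the selected arc. The expected Laplacian $\bL^{\rm M}$ of \cite{LTN} is the
mean of $\bL_{ij}$ over this selection.

\begin{assume}\label{as:net}
Every agent has between $1$ and $\Delta$ out-neighbors and at most $\Delta$
in-neighbors, and $\nul(\bL^{\rm M})={\rm range}(\mathbf 1_n\otimes\bI_d)$.
\end{assume}

We call such a network \emph{admissible}. The null space condition is the
necessary and sufficient condition for average consensus found in \cite{LTN}.
For an admissible network,
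\begin{equation}\label{eq:compare}
\frac{1}{n\Delta}\bL\le\bL^{\rm M}\le\frac1n\bL .
\end{equation}

\begin{assume}\label{as:init}
The states $x_i(0)$ are i.i.d.\ with covariance $\bI_d$.
\end{assume}

Assumption~\ref{as:init} is in force except in Section~\ref{sec:loc}. Let $\Pi$
be the orthogonal projection onto
${\rm range}(\mathbf 1_n\otimes\bI_d)^\perp$. The updates preserve the average,
so $\by(k)=\Pi\bx(k)$ is the deviation from the initial average.

\begin{define}
The relative mean-square error of a network is
$\err(k)=\E\|\by(k)\|^2/\E\|\by(0)\|^2$. For integers $t\ge1$ and for
$0<\epsilon<1$, let
\[
\mathcal E(t)=\sup_{\mathcal G}\,\err(nt),\qquad
\tau(\epsilon)=\inf\{t:\mathcal E(t)\le\epsilon^2\},
\]
where the supremum is over admissible networks of all sizes $n$.
\end{define}

Thus $\tau(\epsilon)$ is the number of slots per agent that guarantees relative
root-mean-square error $\epsilon$ on every admissible network.

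\textbf{Problem 1.} \emph{Determine the order of $\mathcal E(t)$ as
$t\to\infty$, and hence that of $\log\tau(\epsilon)$ as $\epsilon\to0$.}

Let $N(\lambda)$ be the number of eigenvalues of $\bL$ in $(0,\lambda]$, counted
with multiplicity, and let $\nu(\lambda)=N(\lambda)/(d(n-1))$. The next lemma
reduces Problem~1 to estimating $\nu$.

\begin{lemma}\label{lem:sandwich}
Let $\gamma=2\alpha(1-\alpha\bar a)/\Delta$. For every admissible network, every
integer $t\ge1$ and every $0<\lambda\le1/\gamma$,
\[
(1-2\alpha\lambda t)\,\nu(\lambda)\le\err(nt)\le
\nu(\lambda)+\exp(-\gamma\lambda t).
\]
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:sandwich}.

\subsection{Small values of integer polynomials}

Write $\Z[z]=\Z[z_1,\dots,z_m]$. For a polynomial $P$, let $\|P\|_1$ be the sum
of the absolute values of its coefficients. The \emph{size} of $P\in\Z[z]$ is
$\sz(P)=\deg P+\log\|P\|_1$, where $\deg$ is the total degree and $\sz(0)=0$.
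It satisfies $\sz(PQ)\le\sz(P)+\sz(Q)$.

\begin{lemma}[Dirichlet's principle]\label{lem:dirichlet}
Let $m\ge1$ and $\theta\in\R^m$. For every sufficiently large integer $s$, there
is a nonzero $P_s\in\Z[z]$, of degree less than $s$ in each variable and with
coefficients of absolute value less than $2^s$, such that
$|P_s(\theta)|\le2^{-s^{m+1}/2}$.
\end{lemma}
\begin{IEEEproof}
There are $2^{s^{m+1}}$ polynomials with these degrees and with coefficients in
$\{0,\dots,2^s-1\}$. Their values at $\theta$ lie in an interval of length
$e^{Cs}$. Two of the values differ by at most $e^{Cs}/(2^{s^{m+1}}-1)$. Let
$P_s$ be the difference of the two polynomials.
\end{IEEEproof}

\begin{define}
A point $\theta\in\R^m$ is \emph{Diophantine} if there is a constant $C_\theta$
such that $|P(\theta)|\ge\exp(-C_\theta\sz(P)^{m+1})$ for every nonzero
$P\in\Z[z]$. For $m=0$ the condition holds trivially.
\end{define}

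\begin{lemma}[Mikhailov \cite{Mikhailov}]\label{lem:mikhailov}
For every $m\ge1$, Lebesgue-almost every point of $\R^m$ is Diophantine.
\end{lemma}

\section{Upper bound independent of the network size}\label{sec:upper}

The upper bound places a condition only on the null spaces of the weights.

\begin{assume}\label{as:field}
There are a Diophantine point $\theta\in\R^m$, a field $\mathbb K\subset\R$ of
finite degree over $\Q(\theta)$, and an invertible $S\in\R^{d\times d}$ such
that $S\nul(A)$ has a basis in $\mathbb K^d$ for every $A\in\mathcal A$.
\end{assume}

Weights with algebraic entries satisfy this with $m=0$. By
Lemma~\ref{lem:mikhailov}, it also holds for almost every choice of null spaces
of prescribed dimensions, with $\theta$ the list of their coordinates in the
standard charts of the Grassmannians.

We will see that many small eigenvalues force an integer polynomial to be small
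on a whole neighborhood of $\theta$, as if it had a zero of high multiplicity
there. The next lemma limits this multiplicity.

\begin{lemma}\label{lem:mult}
Let $\theta\in\R^m$ be Diophantine. There are $C,\rho_0>0$, depending only on
$\theta$, with the following property. Let $0<\rho\le\rho_0$, $M\ge1$ and
$\mu\ge0$. Suppose that $Q\in\Z[z]$ is nonzero, $\sz(Q)\le M$, and
\begin{equation}\label{eq:small}
|Q(z)|\le e^M\rho^{\mu}\quad\text{for all }z\in\mathbb C^m
\text{ with }\|z-\theta\|_\infty\le\rho .
\end{equation}
Then $\mu\le CM(\log(1/\rho))^{-1/(m+1)}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:mult}.

The conclusion is linear in $M$, and this makes the next theorem independent of
$n$. Applying the Diophantine condition directly to $Q$ would give only
$\mu\le CM^{m+1}/\log(1/\rho)$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:field}, every admissible network satisfies
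\begin{equation}\label{eq:density}
\nu(\lambda)\le C\big(\log(1/\lambda)\big)^{-1/(m+1)},\qquad0<\lambda\le\tfrac12 .
\end{equation}
Consequently, $\mathcal E(t)\le C(\log t)^{-1/(m+1)}$ for all $t\ge2$.
\end{theorem}
\begin{IEEEproof}
Since $\nu\le1$ and $\mathcal E\le1$, we may take $\lambda$ small and $t$ large.

1) \emph{Passing to a matrix over $\mathbb K$.}
For each $A\in\mathcal A$, choose $B_A\in\mathbb K^{d\times d}$ with
$\nul(B_A)=S\nul(A)$. The quadratic forms $v^\top Av$ and $\|B_ASv\|^2$ have the
same null space, so they agree up to constant factors. Let $R$ be the matrix of
the map
\[
\bx\mapsto\big(B_{A_{ij}}(x_i-x_j)\big)_{(i,j)\in E}.
\]
By the min-max principle, the ordered eigenvalues of $\bL$ and $R^\top R$ agree
up to constant factors. Hence $R$ has at least $N(\lambda)$ singular values in
$(0,C\sqrt\lambda]$.

2) \emph{Passing to a matrix over $\Z[\theta]$.}
Let $w=[\mathbb K:\Q(\theta)]$, and let $\pi(a)\in\Q(\theta)^{w\times w}$ be the
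matrix of multiplication by $a\in\mathbb K$ in a fixed basis. After multiplying
all $B_A$ by one nonzero element of $\Z[\theta]$, we may assume that $\pi$ maps
their entries into $\Z[\theta]^{w\times w}$. The extension is separable, so
there is a fixed invertible complex matrix $U$ with
\[
U\pi(a)U^{-1}=\diag(\iota_1(a),\dots,\iota_w(a)).
\]
Here the $\iota_l$ are the embeddings of $\mathbb K$ in $\mathbb C$ over
$\Q(\theta)$, and $\iota_1$ is the identity.

Replace each entry $a$ of $R$ by $\pi(a)$. The result has the form
$\hat R(\theta)$, where the entries of $\hat R(z)$ come from a fixed finite
subset of $\Z[z]$. Conjugating each block by $U$ and permuting rows and columns
turns $\hat R(\theta)$ into $\bigoplus_l\iota_l(R)$. This operation preserves
the rank and changes each ordered singular value by a bounded factor.
Therefore $\hat R(\theta)$ has at least $\mu=N(\lambda)$ singular values in
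$(0,\rho]$, where $\rho=C\sqrt\lambda$.

3) \emph{A small minor.}
The matrix $\hat R$ has at most $Cn$ columns, and at most $C$ nonzero entries in
each row and column. For complex $z$ with $\|z-\theta\|_\infty\le\rho\le1$, it
follows that $\|\hat R(z)\|\le C$ and $\|\hat R(z)-\hat R(\theta)\|\le C\rho$.
Let $r\le Cn$ be the rank of $\hat R(\theta)$, and let $Q\in\Z[z]$ be an
$r\times r$ minor of $\hat R$ with $Q(\theta)\ne0$. Expanding the determinant
gives $\deg Q\le Cr$ and $\|Q\|_1\le C^r$.

An $r\times r$ minor is bounded by the product of the $r$ largest singular
values. By Weyl's inequality, at least $\mu$ of the $r$ largest singular values
of $\hat R(z)$ are at most $C\rho$. Hence $|Q(z)|\le C^r\rho^\mu$.
Lemma~\ref{lem:mult} with $M=Cn$ now gives \eqref{eq:density}. The bound on
$\mathcal E(t)$ follows from Lemma~\ref{lem:sandwich} with $\lambda=t^{-1/2}$.
\end{IEEEproof}

\section{Matching lower bound for projection weights}\label{sec:lower}

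\begin{assume}\label{as:proj}
We have $d\ge2$, $q\ge d+1$, $\Delta\ge2d+1$, and
$\mathcal A=\{\bI_d-g_jg_j^\top:1\le j\le q\}$. The $g_j\in\R^d$ are unit
vectors in general position, that is, any $d$ of them are linearly independent.
\end{assume}

Under this assumption, there is an invertible matrix $S$ that maps
$g_1,\dots,g_q$ to nonzero multiples of
\begin{equation}\label{eq:frame}
e_1,\ \dots,\ e_d,\quad(1,\dots,1)^\top,\quad
(1,\chi_{j2},\dots,\chi_{jd})^\top\ \ (d+2\le j\le q),
\end{equation}
respectively. We call the $(d-1)(q-d-1)$ numbers $\chi_{jl}$ the
\emph{cross-ratios} of the directions. Let $\Z[\chi]$ and $\Q(\chi)$ be the ring
and the field that they generate.

The slow networks will simulate circuits that multiply many independent inputs
by one tiny nonzero number. Each input gives one slow mode, so we need the
number of gates \emph{per input} to be small.

\subsection{Circuits with a low cost per input}

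A \emph{circuit} has real inputs and a finite sequence of gates. A gate computes
$u-\chi v$, where $\chi$ is $1$ or a cross-ratio, and each of $u,v$ is an input,
the value of an earlier gate, or $0$. Some gates are designated as outputs. For
a $p\times p$ matrix $X$ over $\Z[\chi]$, let $\mathcal C(X)$ be the least number
of gates in a circuit that computes $u\mapsto Xu$.

\begin{define}
The \emph{amortized cost} of $X$ is
$\kappa(X)=\lim_{K\to\infty}\mathcal C(\bI_K\otimes X)/(pK)$.
\end{define}

The limit exists by subadditivity. Numbers are treated as $1\times1$ matrices.
Composing circuits or placing them side by side gives
\begin{equation}\label{eq:rules}
\begin{gathered}
\kappa(XY)\le\kappa(X)+\kappa(Y),\qquad
\kappa(X\pm Y)\le\kappa(X)+\kappa(Y)+2,\\
\kappa(\diag(\eta_1,\dots,\eta_p))\le\max_i\kappa(\eta_i),\qquad
\kappa(\eta\bI_p)=\kappa(\eta).
\end{gathered}
\end{equation}
If each row of $X$ has at most one nonzero entry, equal to $\pm1$, then
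$\kappa(X)\le1$. Also $\kappa(2)\le2$ and $\kappa(\chi_{jl})\le2$. Binary
expansion then gives $\kappa(a)\le C\log(2+|a|)$ for $a\in\Z$.

The key point of the next lemma is that the factor $4$ does not depend on the
number of summands.

\begin{lemma}\label{lem:sum}
For $f_1,\dots,f_b,p_1,\dots,p_b\in\Z[\chi]$,
\[
\kappa\Big(\sum_{i=1}^bf_ip_i\Big)\le
4\max_{T\subseteq\{1,\dots,b\}}\kappa\Big(\sum_{i\in T}p_i\Big)
+2\sum_{i=1}^b\kappa(f_i)+24b .
\]
\end{lemma}
\begin{IEEEproof}
Index the standard basis of $\R^{2^b}$ by the subsets $T$ of $\{1,\dots,b\}$.
Define $J_ie_T=0$ if $i\in T$, and
\[
J_ie_T=(-1)^{|\{j\in T:\,j<i\}|}\,e_{T\cup\{i\}}\quad\text{if }i\notin T .
\]
These are the usual exterior multiplication operators. They satisfy
$J_i^\top J_j+J_jJ_i^\top=\delta_{ij}\bI$, and both $J_i$ and $J_i^\top$ have
cost at most $1$. Put
\[
D=\diag\Big(\sum_{i\in T}p_i\Big)_T,\qquad
J=\sum_iJ_i,\qquad F=\sum_if_iJ_i^\top .
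\]
Adding $i$ to $T$ raises the diagonal entry of $D$ by $p_i$, so
$DJ_i-J_iD=p_iJ_i$. Hence
\[
X:=DJ-JD=\sum_ip_iJ_i,\qquad FX+XF=\Big(\sum_if_ip_i\Big)\bI .
\]
By \eqref{eq:rules}, we have $\kappa(J)\le3b$,
$\kappa(F)\le\sum_i\kappa(f_i)+3b$, and
$\kappa(X)\le2\kappa(D)+6b+2$. Therefore
\[
\kappa\Big(\sum_if_ip_i\Big)\le2\kappa(F)+2\kappa(X)+2
\le4\kappa(D)+2\sum_i\kappa(f_i)+18b+6 .
\]
The rule for diagonal matrices in \eqref{eq:rules} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:tiny}
Let $m$ be the transcendence degree of $\Q(\chi)$ over $\Q$. For every
sufficiently large power $s$ of $5$, there is a nonzero $\eta\in\Z[\chi]$ with
\[
\kappa(\eta)\le Cs,\qquad\min(\eta^2,\eta^{-2})\le2^{-s^{m+1}} .
\]
\end{lemma}
\begin{IEEEproof}
For $m=0$, take $\eta=2^s$. Let $m\ge1$, and choose algebraically independent
cross-ratios $\theta_1,\dots,\theta_m$. Take $\eta=P_s(\theta)$ from
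Lemma~\ref{lem:dirichlet}. It is nonzero by algebraic independence, and it
remains to bound its cost.

Writing the coefficients of $P_s$ in binary gives $\eta=\tilde P(2,\theta)$,
where $\tilde P\in\Z[z_0,\dots,z_m]$ has coefficients in $\{0,\pm1\}$ and degree
less than $s$ in each variable. In particular, $\|\tilde P\|_1\le s^{m+1}$.

Keep $s$ fixed. Let $U_r$ be the largest value of $\kappa(P(2,\theta))$ over all
$P\in\Z[z_0,\dots,z_m]$ with $\|P\|_1\le s^{m+1}$ and degree less than $5^r$ in
each variable. Then $U_0\le C\log s$. For $r\ge1$, group the terms of such a $P$
by the leading base-$5$ digits of their exponents:
\[
P=\sum_{\beta\in\{0,\dots,4\}^{m+1}}z^{5^{r-1}\beta}\,P^{(\beta)} .
\]
Each $P^{(\beta)}$ has degree less than $5^{r-1}$ in each variable, and
$\sum_\beta\|P^{(\beta)}\|_1=\|P\|_1$. Thus the sum of any subfamily of the
$P^{(\beta)}$, evaluated at $(2,\theta)$, has cost at most $U_{r-1}$. Each
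monomial $z^{5^{r-1}\beta}$, evaluated there, has cost at most $2(m+1)5^r$.
Lemma~\ref{lem:sum} with $b=5^{m+1}$ gives
\[
U_r\le4U_{r-1}+C5^r,\qquad\text{and so}\qquad U_r\le C4^r\log s+C5^r .
\]
For $5^r=s$, the right-hand side is at most $Cs$.
\end{IEEEproof}

\subsection{Slow networks and the sharp rate}

\begin{lemma}\label{lem:network}
Under Assumption~\ref{as:proj}, for every nonzero $\eta\in\Z[\chi]$ there are
arbitrarily large admissible networks with
\[
\nu\big(C\min(\eta^2,\eta^{-2})\big)\ge\frac{c}{1+\kappa(\eta)} .
\]
The constants do not depend on $\eta$. The networks are undirected, with
$A_{ij}=A_{ji}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:network}.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:proj}, let $m$ be the transcendence degree of
$\Q(\chi)$ over $\Q$. For every sufficiently large $t$, there are arbitrarily
large admissible networks with
\[
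\err(nt)\ge c(\log t)^{-1/(m+1)} .
\]
\end{theorem}
\begin{IEEEproof}
Put $\lambda=1/(4\alpha t)$. Let $s$ be the least power of $5$ with
$C2^{-s^{m+1}}\le\lambda$, where $C$ is the constant of
Lemma~\ref{lem:network}. Then $s\to\infty$ as $t\to\infty$, and
$s=O((\log t)^{1/(m+1)})$. Lemmas~\ref{lem:tiny} and~\ref{lem:network} give
arbitrarily large networks with $\nu(\lambda)\ge c/s$. By
Lemma~\ref{lem:sandwich}, they satisfy $\err(nt)\ge\nu(\lambda)/2$.
\end{IEEEproof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:proj} hold, and let $0<\alpha<1$.
\begin{enumerate}
\item For almost every choice of $g_1,\dots,g_q$, with $m=(d-1)(q-d-1)$,
\[
\mathcal E(t)=\Theta\big((\log t)^{-1/(m+1)}\big),\qquad
\tau(\epsilon)=\exp\big(\Theta(\epsilon^{-2(m+1)})\big).
\]
\item If all cross-ratios are algebraic, then
$\mathcal E(t)=\Theta(1/\log t)$ and
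$\tau(\epsilon)=\exp(\Theta(\epsilon^{-2}))$.
\item If some cross-ratio is transcendental, then
$\mathcal E(t)=\Omega((\log t)^{-1/2})$.
\end{enumerate}
The limits are $t\to\infty$ and $\epsilon\to0$. The implied constants depend on
the directions, on $\Delta$ and on $\alpha$.
\end{theorem}
\begin{IEEEproof}
The null space of $\bI_d-g_jg_j^\top$ is spanned by $g_j$. By \eqref{eq:frame},
the images of these null spaces under $S$ are defined over $\Q(\chi)$.

For fixed $g_1,\dots,g_{d+1}$, the cross-ratios are smooth local coordinates for
the remaining directions. By Lemma~\ref{lem:mikhailov} and Fubini's theorem, the
vector of all cross-ratios is Diophantine for almost every choice of directions.
Its entries are then algebraically independent, so Theorems~\ref{thm:upper}
and~\ref{thm:lower} apply with the same $m=(d-1)(q-d-1)$. In case 2, both apply
with $m=0$. In case 3, Theorem~\ref{thm:lower} applies with some $m\ge1$. The
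estimates for $\tau$ follow because $\mathcal E$ is nonincreasing.
\end{IEEEproof}

\begin{remark}
The networks in Theorem~\ref{thm:lower} depend on $t$. This is unavoidable,
since each fixed admissible network converges exponentially \cite{LTN}.
Theorem~\ref{thm:main} describes the best guarantee that holds for all
admissible networks at once.
\end{remark}

\section{Application to bearing-based network localization}\label{sec:loc}

In the localization algorithm of \cite{LTN}, agent $i$ has a true position
$p_i$ and an estimate $x_i$. The weights are $A_{ij}=\bI_d-g_{ij}g_{ij}^\top$
with $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. Beacons keep $x_i=p_i$, while the
$n_f\ge1$ followers update by \eqref{eq:update}. Let $\tilde\bx$ stack the
errors $x_i-p_i$ of the followers, and let $\bL_{ff}$ be the principal submatrix
of $\bL$ on the followers. The network is localizable when $\bL_{ff}>0$
\cite{ZZ}.

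\begin{theorem}\label{thm:loc}
Let the weights belong to a fixed set $\mathcal A$ satisfying
Assumption~\ref{as:field}, and let $0<\alpha<1$. Suppose that the degree bounds
of Assumption~\ref{as:net} hold and that $\bL_{ff}>0$. If the initial errors of
the followers are independent, with mean zero and covariance $\bI_d$, then
\[
\E\|\tilde\bx(nt)\|^2\le C(\log t)^{-1/(m+1)}\,\E\|\tilde\bx(0)\|^2,
\qquad t\ge2 .
\]
The constant does not depend on $n$ or on the number and placement of the
beacons.
\end{theorem}
\begin{IEEEproof}
Since $A_{ij}(p_i-p_j)=0$, an update multiplies $\tilde\bx$ by
$\bI-\alpha(\bL_{ij})_{ff}$, and $0\le(\bL_{ij})_{ff}\le2\bI$. The proof of the
upper bound in Lemma~\ref{lem:sandwich} therefore applies with $\bI$,
$\bL_{ff}$ and $dn_f$ in place of $\Pi$, $\bL$ and $d(n-1)$. In the proof of
Theorem~\ref{thm:upper}, delete the beacon columns of $R$. Then $r\le Cn_f$, so
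$\bL_{ff}$ has at most $Cn_f(\log(1/\lambda))^{-1/(m+1)}$ eigenvalues in
$(0,\lambda]$. Take $\lambda=t^{-1/2}$ as before.
\end{IEEEproof}

For instance, Assumption~\ref{as:field} holds with $m=0$ for sensors placed on
$\Z^d$ with a bounded sensing range.

\section{Examples}\label{sec:ex}

\subsection{Networks with a positive spanning tree}

Suppose that the positive definite weights connect an admissible network, as
they do for $d=1$. Then $\bL\ge c\,L_T\otimes\bI_d$, where $L_T$ is the
Laplacian of a spanning tree of bounded degree. For an integer $b\ge1$, cut the
tree into subtrees with between $b$ and $Cb$ vertices, leaving it whole if
$n<b$. The nonzero Laplacian eigenvalues of each piece are at least $(Cb)^{-2}$.
Hence at most $n/b$ nonzero eigenvalues of $L_T$ lie below $(Cb)^{-2}$, which
gives the familiar bound $\nu(\lambda)\le C\sqrt\lambda$. By
Lemma~\ref{lem:sandwich}, $\err(nt)=O(\sqrt{(\log t)/t})$. The time per agent is
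thus polynomial in $1/\epsilon$ for these networks.

\subsection{Directions in the plane}

Let $d=2$, and let the first three directions have slopes $0$, $\infty$ and $1$.
The cross-ratios are the slopes of the remaining directions.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following rates. The last
row uses the algebraic independence of $\pi$ and $e^\pi$ \cite{Nesterenko}.
\begin{center}
\begin{tabular}{l|l|l}
Remaining slopes & $\mathcal E(t)$ & $\log\tau(\epsilon)$\\\hline
none, or all algebraic & $\Theta(1/\log t)$ & $\Theta(\epsilon^{-2})$\\
almost any one slope & $\Theta((\log t)^{-1/2})$ & $\Theta(\epsilon^{-4})$\\
almost any two slopes & $\Theta((\log t)^{-1/3})$ & $\Theta(\epsilon^{-6})$\\
$\pi$ and $e^\pi$ & $\Omega((\log t)^{-1/3})$ & $\Omega(\epsilon^{-6})$
\end{tabular}
\end{center}

\subsection{Slopes that are not Diophantine}

Some arithmetic condition is needed for any rate to hold. Given a positive
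function $\varphi(t)\to0$, take the slopes $0,\infty,1$ and the number
$\theta=\sum_j2^{-b_j}$ of Liouville type defined as follows. Start with
$b_1=2$. Given $b_j$, choose an integer $t_j\ge j$ with
$\varphi(t_j)\le b_j^{-2}$, and then an integer $b_{j+1}>b_j$ with
$t_j4^{1+b_j-b_{j+1}}\le1/j$. The number
\[
\eta_j=2^{b_j}\theta-\sum_{i\le j}2^{b_j-b_i}
\]
satisfies $0<t_j\eta_j^2\le1/j$ and $\kappa(\eta_j)\le Cb_j$. By
Lemmas~\ref{lem:network} and~\ref{lem:sandwich},
$\mathcal E(t_j)\ge c/b_j>\varphi(t_j)$ for all large $j$.

\section{Conclusion}\label{sec:concl}

For bounded-degree networks with a fixed finite set of algebraic or generic
weights, random initial states make the mean-square consensus time per agent
bounded independently of the network size. For projection weights with at least
$d+1$ algebraic or generic directions in general position, the best such bound
is exponential in a power of $1/\epsilon$. That power is determined by the
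transcendence degree of the cross-ratios. Two questions remain open here. One is
the sharp exponent for other families of singular weights. The other is whether
Theorem~\ref{thm:loc} is sharp, since the directions in our slow networks do not
arise as the bearings of a placement of the agents.

\appendices

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

1) \emph{Upper bound.}
Since $0\le\bL_{ij}\le2\bar a\bI$,
\[
(\bI-\alpha\bL_{ij})^2\le\bI-2\alpha(1-\alpha\bar a)\bL_{ij} .
\]
Thus each $W(k)$ is a symmetric contraction, and \eqref{eq:compare} gives
$\E[W(k)^2]\le\bI-(\gamma/n)\bL$.

Let $\Sigma_k=\E[\by(k)\by(k)^\top]$. Assumption~\ref{as:init} gives
$\Sigma_0=\Pi$, so $\err(k)=\tr\Sigma_k/(d(n-1))$. The matrix $W(k)$ commutes
with $\Pi$, and $\Sigma_{k+1}=\E[W(k)\Sigma_kW(k)]$. By induction,
$0\le\Sigma_k\le\Pi$. In an orthonormal eigenbasis of $\bL$, the diagonal
entries of $\Sigma_k$ therefore lie in $[0,1]$, and they vanish on $\nul(\bL)$.
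Hence $\tr(\bL\Sigma_k)\ge\lambda(\tr\Sigma_k-N(\lambda))$, and
\[
\tr\Sigma_{k+1}-N(\lambda)
\le\tr\Sigma_k-\frac\gamma n\tr(\bL\Sigma_k)-N(\lambda)
\le\Big(1-\frac{\gamma\lambda}{n}\Big)\big(\tr\Sigma_k-N(\lambda)\big).
\]
Iterate $nt$ times and divide by $d(n-1)$.

2) \emph{Lower bound.}
We have $\E[\by(k)\mid\by(0)]=(\bI-\alpha\bL^{\rm M})^k\by(0)$. Jensen's
inequality gives
\[
\E\|\by(k)\|^2\ge\tr\big(\Pi(\bI-\alpha\bL^{\rm M})^{2k}\big).
\]
We may assume $2\alpha\lambda t<1$. By \eqref{eq:compare}, at least $N(\lambda)$
eigenvalues of $\bL^{\rm M}$ lie in $(0,\lambda/n]$. For $k=nt$, each of them
contributes at least $(1-\alpha\lambda/n)^{2nt}\ge1-2\alpha\lambda t$ to the
trace. The other contributions are nonnegative.

\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

Put $\ell=\log(1/\rho)$, which we may take to be large. If $m=0$, then $Q$ is a
nonzero integer, and $1\le e^M\rho^\mu$ is the claim. Let $m\ge1$. We construct
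an algebraic point $\xi$ near $\theta$ and bound a derivative of $Q$ at $\xi$
from both sides. All constants in this appendix depend only on $\theta$.

1) \emph{Approximating real numbers by polynomial values.}
For the polynomials of Lemma~\ref{lem:dirichlet}, put $v_s=-\log|P_s(\theta)|$.
We have $\sz(P_s)\le Cs$. Since $\theta$ is Diophantine, there are
$a_1,a_2>0$ and an integer $s_0\ge1$ such that
\[
a_1s^{m+1}\le v_s\le a_2s^{m+1}\qquad(s\ge s_0).
\]
We claim that for every integer $j\ge1$ there is $F_j\in\Z[z]$ with
\begin{equation}\label{eq:Fj}
\sz(F_j)\le Cj^{1/(m+1)},\qquad2^{-j-1}<F_j(\theta)\le2^{-j}.
\end{equation}
Start with the empty product and with $u=j\log2$. As long as
$u\ge u_*:=a_2s_0^{m+1}$, put $s=\lfloor(u/a_2)^{1/(m+1)}\rfloor$, multiply the
product by $P_s$, and replace $u$ by $u-v_s$. At each step,
\[
2^{-m-1}(a_1/a_2)\,u\le v_s\le u .
\]
So $u$ stays nonnegative and decreases geometrically, and the sizes of the
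factors sum to at most $Cj^{1/(m+1)}$. At the end, the product has absolute
value between $2^{-j}$ and $e^{u_*}2^{-j}$ at $\theta$. Multiply it by one fixed
$P_s$ with $v_s\ge u_*$. The absolute value is now in $[c2^{-j},2^{-j}]$.
Multiplication by a suitable integer of bounded absolute value gives
\eqref{eq:Fj}.

Given $w\in\R$, subtract its integer part. Then, for $j=1,2,\dots$, subtract the
largest integer multiple of $F_j(\theta)$ that leaves a nonnegative remainder.
Each multiplier is at most $4$, and the remainder after step $j$ is less than
$2^{-j}$. Stop after $\lceil\log_2(4/\rho)\rceil$ steps. We obtain a constant
$C_1$ such that, for every $w\in\R$, there are $b\in\Z$ and $h\in\Z[z]$ with
\begin{equation}\label{eq:dense}
\sz(h)\le C_1\ell^{1/(m+1)},\qquad|b+h(\theta)-w|\le\rho/4 .
\end{equation}

2) \emph{An algebraic point near $\theta$.}
From now on, let $s=2\lceil C_1\ell^{1/(m+1)}\rceil$. By Bertrand's postulate,
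there are distinct primes $s_1,\dots,s_m$ in $(s,2^ms]$. Let $f_i$ be a monic
polynomial in one variable, of degree $s_i$ and with coefficients in $\{0,1\}$,
that is irreducible modulo $2$.

Choose an integer $H$ with $1\le H\le e^{Cs}$ such that the gradient of
$f_i(z_i)+2h(z)$ has $\ell^1$-norm at most $H$ on the real cube
$\|z-\theta\|_\infty\le1$, for every $i$ and every $h$ of size at most $s/2$.
Apply \eqref{eq:dense} to $w=-H\theta_i-f_i(\theta_i)/2$ to obtain $b_i$ and
$h_i$. Then $\sz(h_i)\le s/2$ and $|b_i|\le e^{Cs}$. Define
\[
G_i(z)=f_i(z_i)+2\big(Hz_i+h_i(z)+b_i\big),\qquad1\le i\le m,
\]
so that $|G_i(\theta)|\le\rho/2$.

The map $z\mapsto z-G(z)/(2H)$ is $\frac12$-Lipschitz in the maximum norm on
that cube, and it moves $\theta$ by at most $\rho/4$. By the contraction
principle, there is $\xi\in\R^m$ with
\[
G(\xi)=0,\qquad\|\xi-\theta\|_\infty\le\rho/2 .
\]
Moreover, all complex common zeros $\zeta$ of the $G_i$ are bounded by a
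constant. Indeed, suppose that $|\zeta_i|=\|\zeta\|_\infty\ge3$. Then
\[
\tfrac12|\zeta_i|^{s_i}\le|f_i(\zeta_i)|\le e^{Cs}|\zeta_i|^{s/2},
\]
and $s_i>s$ gives $\|\zeta\|_\infty\le C$.

3) \emph{A derivative with odd norm.}
In a graded monomial order, $G_i$ is monic with leading monomial $z_i^{s_i}$.
These monomials are pairwise coprime, so the $G_i$ form a Gr\"obner basis. The
algebra $\Q[z]/(G_1,\dots,G_m)$ therefore has as a basis the monomials $z^\delta$
with $0\le\delta_i<s_i$. Its dimension is $D=\prod_is_i\le Cs^m$. Let $Z_i$ be
the matrix of multiplication by $z_i$ in this basis. The $Z_i$ commute, and they
have integer entries because the $G_i$ are monic. Modulo $2$, they are the
multiplication matrices of
\[
\mathbb F=\mathbb F_2[z]/(f_1(z_1),\dots,f_m(z_m))
\cong\mathbb F_{2^{s_1}}\otimes\dots\otimes\mathbb F_{2^{s_m}} .
\]
This algebra is a field, since the $s_i$ are pairwise coprime.

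Dividing $Q$ by a power of $2$ preserves the hypotheses, so assume that $Q$ is
nonzero modulo $2$. Define $Q_\beta\in\Z[z]$ by
$Q(z+u)=\sum_\beta Q_\beta(z)u^\beta$. Repeated division by the $f_i$ in
$\mathbb F_2[z]$ gives
\[
Q\equiv\sum_\beta r_\beta(z)\prod_if_i(z_i)^{\beta_i}\pmod2,
\qquad\deg_{z_i}r_\beta<s_i,\quad\beta_i\le M/s_i .
\]
Choose $\beta$ with $r_\beta\ne0$ and with $|\beta|=\sum_i\beta_i$ minimal. Then
$|\beta|\le mM/s$. Over $\mathbb F$, we have
\[
f_i(z_i+u_i)=u_i\big(f_i'(z_i)+\text{a multiple of }u_i\big).
\]
By the minimality of $|\beta|$, the image of $Q_\beta$ in $\mathbb F$ is
$r_\beta\prod_if_i'(z_i)^{\beta_i}$. This is nonzero, because $r_\beta$ is a
nonzero combination of basis monomials and each $f_i$ is separable modulo $2$.
Multiplication by a nonzero element of a field is invertible. Hence
$\det Q_\beta(Z_1,\dots,Z_m)$ is an odd integer.

4) \emph{Comparing the estimates.}
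Evaluation at $\xi$ is a common left eigenvector of the $Z_i$. Triangularizing
the $Z_i$ simultaneously gives
\[
\det Q_\beta(Z_1,\dots,Z_m)=\prod_{j=1}^DQ_\beta(\zeta^{(j)}),
\]
where each $\zeta^{(j)}$ is a common zero of the $G_i$ and one of them is $\xi$.
The zeros are bounded and $\sz(Q)\le M$, so Cauchy's estimate on polydiscs of
radius $1$ gives $|Q_\beta(\zeta^{(j)})|\le e^{CM}$. On the polydisc of radius
$\rho/2$ about $\xi$, Cauchy's estimate and \eqref{eq:small} give
$|Q_\beta(\xi)|\le e^M\rho^\mu(2/\rho)^{|\beta|}$. Therefore
\[
1\le e^{CMD}\rho^\mu(2/\rho)^{|\beta|}.
\]
Taking logarithms yields
\[
\mu\le2|\beta|+\frac{CMD}{\ell}
\le CM\Big(\frac1s+\frac{s^m}{\ell}\Big)\le CM\ell^{-1/(m+1)} .
\]

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

We build an undirected simple graph and give both arcs of each edge the same
weight. States are described in the coordinates $Sx=(x^1,\dots,x^d)^\top$ of
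\eqref{eq:frame}, which changes norms by bounded factors only. An edge with
weight $\bI_d-g_jg_j^\top$ is \emph{satisfied} if the difference of its end
states is parallel to the $j$th vector in \eqref{eq:frame}. A state lies in
$\nul(\bL)$ exactly when every edge is satisfied.

1) \emph{Links.}
Consider the linear forms $x^r$ for $1\le r\le d$, and the forms $x^l-x^1$ and
$x^l-\chi_{jl}x^1$ for $2\le l\le d$. The kernel of each such form $\phi$ is
spanned by $d-1$ vectors from \eqref{eq:frame}. For $x^r$, take the $e_i$ with
$i\ne r$. For the other forms, take the $e_i$ with $i\notin\{1,l\}$, together
with $(1,\dots,1)^\top$ or $(1,\chi_{j2},\dots,\chi_{jd})^\top$, respectively.

A \emph{$\phi$-link} between two agents is a path of $d-1$ edges with these
directions, whose interior agents are new. Its edges can all be satisfied if and
only if $\phi$ takes the same value at both ends. In that case the interior
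states are uniquely determined, and they depend linearly on the end states.

2) \emph{Ground agents.}
Take agents indexed by $\Z/p\Z$, where $p>2d$ is a prime. Join $i$ to $i+r$ by an
$x^r$-link for all $i$ and all $1\le r\le d$. For each $r$, these links form a
cycle through all $p$ agents. If they are all satisfied, then these
\emph{ground agents} have the same state. Each use of a ground agent below takes
a different one. By Bertrand's postulate, $p$ can be chosen within a constant
factor of the number needed.

3) \emph{Simulating the circuit.}
For all large $K$, some circuit with at most $(\kappa(\eta)+1)K$ gates maps
$(u_1,\dots,u_K)$ to $(\eta u_1,\dots,\eta u_K)$. By inserting chains of copy
gates $u-0$, we may assume that each input and each gate is used as an operand
at most twice. This at most triples the number of gates.

Suppose for now that the ground agents have state $0$. A value $v$ is
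represented by an agent in state $ve_1$, and the operand $0$ by a ground agent.
For each input, create an agent with $x^r$-links to ground for $2\le r\le d$.
Its state is then $u_ie_1$, with $u_i$ free.

For a gate $u-\chi v$, choose $l\ge2$ such that $x^l-\chi x^1$ is one of the
forms in part 1. Create three agents $a,b,o$, each with $x^r$-links to ground
for all $r\notin\{1,l\}$, and add the following links.
\begin{center}
\begin{tabular}{c|l|l|l}
Agent & First link & Second link & Resulting state\\\hline
$a$ & $x^1$, to the agent of $v$ & $x^l-\chi x^1$, to ground
 & $ve_1+\chi ve_l$\\
$b$ & $x^1$, to the agent of $u$ & $x^l$, to $a$ & $ue_1+\chi ve_l$\\
$o$ & $x^l-x^1$, to $b$ & $x^l$, to ground & $(u-\chi v)e_1$
\end{tabular}
\end{center}
Each of these agents is tied to earlier agents by $d$ linearly independent
forms. Its links can therefore be satisfied, and they force the state in the
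last column. Agent $o$ represents the value of the gate.

Thus, for each $u\in\R^K$, exactly one state $\bx(u)$ has ground states $0$,
has inputs $u$, and satisfies all links built so far. This state is linear
in~$u$.

4) \emph{Enforcing consensus.}
Add $K$ final $x^1$-links. If $|\eta|\le1$, they join the output agents to
ground. If $|\eta|>1$, they join the input agents to ground.

Consider a state that satisfies all edges, and subtract the common ground state
from every agent. By part 3, it agrees with $\bx(u)$ for some $u$. The final
links force $\eta u=0$ or $u=0$. Since $\eta\ne0$, we get $u=0$, and so all
states vanish. Hence $\nul(\bL)={\rm range}(\mathbf 1_n\otimes\bI_d)$.

Ground agents have degree at most $2d+1$, and all other agents have degree at
most $d+3\le2d+1$. The network is therefore admissible, and
\[
K\le n\le C(\kappa(\eta)+1)K .
\]

5) \emph{Counting slow modes.}
Extend $\bx(u)$ by zero on the interior agents of the final links. Only one edge
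of each final link can then be unsatisfied. If $|\eta|\le1$, the differences
across these edges are $\eta u_ie_1$, and the input agents give
$\|\bx(u)\|\ge c\|u\|$. If $|\eta|>1$, the differences are $u_ie_1$, and the $K$
distinct output agents give $\|\bx(u)\|\ge c|\eta|\,\|u\|$. In both cases,
\[
\bx(u)^\top\bL\,\bx(u)\le C\min(\eta^2,\eta^{-2})\,\|\bx(u)\|^2
\]
on a space of dimension $K$. The null space of $\bL$ has dimension $d$, so the
min-max principle gives $N(C\min(\eta^2,\eta^{-2}))\ge K-d$. Taking $K\ge2d$ and
dividing by $d(n-1)$ proves the lemma.

\end{document}
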